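# A short proof of interval localization for regularized weighted Chebyshev support estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The regularized weighted Chebyshev support estimator minimizes the maximum of a risk bound over $[n/k,n]$, where $n$ is the sample size and $1/k$ is a lower bound on the nonzero probabilities. For degree $L=\lfloor 0.558\log k\rfloor$, the main theorem of Rana, Chien, Peng and Milenkovic states that the part of this interval beyond $\max\{n/k,6.5L\}$ can be discarded. We prove this in a few lines by completing a square and applying the Cauchy–Schwarz inequality once. The argument also lowers the constant from $6.5$ to $4.25$, and an example shows that $4.23$ fails for large $k$. When $n<4.25L$, the shortened interval must still be cut off at $n$. For fixed $n$ and $k$, we also give a direct proof of the accompanying theorem on the convergence of the discretized problem.

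***Index Terms*—** Support estimation, weighted Chebyshev approximation, restricted range inequalities, semi-infinite programming.

## 1 INTRODUCTION

A small sample from a distribution on a large alphabet misses many symbols, so counting the observed symbols underestimates the support. Wu and Yang [4] corrected the count using the coefficients of a Chebyshev polynomial. Chien and Milenkovic [2] proposed choosing the coefficients by minimizing a joint bound on the bias and the variance. The resulting regularized weighted Chebyshev (RWC) estimator was extended to samples with repetitions and deletions in [3], and applied to mutations of SARS-CoV-2 by Rana, Chien, Peng and Milenkovic [1].

Computing the estimator requires solving a program with one constraint for each point of $[n/k,n]$. Two theorems make this practical. The main one [1, Theorem 2.1], which we call the *localization theorem*, reduces the interval to one of length $O(\log k)$. The second [1, Theorem 2.2] replaces the reduced interval by a grid. Both already appear in [2], [3], and we know of no proofs outside this line of work.

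We make two contributions. First, we give a short scalar proof of the localization theorem, with the constant $4.25$ in place of $6.5$. The reduction to the sign of a derivative comes from the earlier proof. The new part is the treatment of that derivative, which needs no matrices, eigenvalues or Stirling estimates. Second, we derive the discretization theorem from a single Taylor estimate, without the general theory of semi-infinite programs [6], [7] used in [1]. Neither proof relies on a result from [1]–[3].

One qualification concerns the statement itself. The identity printed in [1] tacitly assumes that $n$ is not too small compared with $L$, as is the case in the regime $n\gtrsim k/\log k$ studied there. We prove it as printed whenever $n\ge4.25L$, show that some such assumption is necessary, and give the form that holds for every $n$.

The Methods Section sets up the problem and states the theorems. The Results and Discussion Section compares the proofs and examines the constant. Complete proofs are in the Supplement at the end of the paper.

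## 2 METHODS

### 2.1 The optimization problem

Let $k\ge1$, $n>0$ and $L=\lfloor0.558\log k\rfloor$, where $\log$ is the natural logarithm. Put
$$Poly(L)=\{\mathbf a=(a_0,\dots,a_L)\in\mathbb R^{L+1}: a_0=-1\}.$$
For $\mathbf a\in\mathbb R^{L+1}$ and $\lambda>0$, define
$$P(\lambda)=\sum_{l=0}^La_l\lambda^l,\qquad Q(\lambda)=\sum_{l=0}^La_l^2\,l!\,\lambda^l,$$
$$g(\mathbf a,\lambda)=\frac{e^{-\lambda}Q(\lambda)}{k}+e^{-2\lambda}P(\lambda)^2. \tag{1}$$
The first term of (1) accounts for the variance of the estimator and acts as a regularizer. The second accounts for its squared bias. The RWC coefficients solve
$$\min_{t\in\mathbb R,\ \mathbf a\in Poly(L)}t\quad\text{subject to}\quad g(\mathbf a,\lambda)\le t\ \text{ for all }\lambda\in I, \tag{2}$$
with $I=[n/k,n]$. Primes will denote derivatives with respect to $\lambda$.

### 2.2 Localization

**Theorem 2.1.** *Let $\mathbf a\in Poly(L)$. Then $g'(\mathbf a,\lambda)<0$ for every positive $\lambda\ge4.25L$. Consequently, if $C\ge4.25$ and $n\ge4.25L$, then*
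$$\sup_{\lambda\in[\frac nk,n]}g(\mathbf a,\lambda)=\begin{cases}\sup_{\lambda\in[\frac nk,\,CL]}g(\mathbf a,\lambda)&\text{if }\frac nk\le CL,\\[4pt] g(\mathbf a,\frac nk)&\text{if }\frac nk>CL.\end{cases} \tag{3}$$
*For every $n>0$, the identity holds with $[n/k,CL]$ replaced by $[n/k,\min\{n,CL\}]$.*

The choice $C=6.5$ gives [1, Theorem 2.1]. The proof is in Section S1.

**Remark.** For small $n$, the cutoff at $n$ cannot be omitted. Take $k=37$ and $n=1$, so that $L=2$, and let $\mathbf a=(-1,0,M)$. As $M\to\infty$, the function $g/M^2$ converges uniformly on $(0,2]$ to $\frac2{37}u+u^2$, where $u=\lambda^2e^{-\lambda}$. This limit is strictly increasing on $(0,2]$. For large $M$, the value $g(\mathbf a,2)$ therefore exceeds the supremum over $[1/37,1]$, although $2\in[n/k,6.5L]$.

### 2.3 Discretization

Let $I\subset(0,\infty)$ be a compact interval of positive length. Place $s\ge2$ equally spaced points on it, including both endpoints, and let $d$ be their spacing. The *discretized program* is (2) with the constraint imposed only at these points.

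**Theorem 2.2.** *Fix $k$ and $I$. Program (2) has a unique solution $(t^*,\mathbf a^*)$, and the discretized program has a unique solution $(t_d,\mathbf a_d)$. As $d\to0$,*
$$0\le t^*-t_d=O(d^2),\qquad\|\mathbf a_d-\mathbf a^*\|=O(d).$$
*Suppose also that the minimum is strict of order one: for some $c>0$, every feasible $(t,\mathbf a)$ near $(t^*,\mathbf a^*)$ satisfies $t-t^*\ge c\|\mathbf a-\mathbf a^*\|$. Then $\|\mathbf a_d-\mathbf a^*\|=O(d^2)$. The implied constants may depend on $k$ and $I$, and the last one also on $c$.*

Suppose that $n\ge4.25L$ and $n/k<6.5L$. By Theorem 2.1, the intervals $[n/k,6.5L]$ and $[n/k,n]$ give the same program (2). Taking $I=[n/k,6.5L]$ thus yields [1, Theorem 2.2]. The proof is in Section S2.

## 3 RESULTS AND DISCUSSION

### 3.1 Comparison with earlier proofs

Without the regularizer, localization follows from the Mhaskar–Saff theory of weighted polynomials [5]. With it, the earlier proof [1]–[3] shows that $g'<0$ for $\lambda\ge6.5L$. That proof writes $g'$ as a quadratic form whose matrix is a diagonal matrix plus a matrix of rank two. It bounds the largest eigenvalues of the two summands separately, using Stirling's formula for the first and the Perron–Frobenius theorem for the second, and then compares the bounds. (This outline is from memory of the appendix of [2], and nothing below depends on it.)

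In Section S1, the rank-two term is handled by the inequality $2P(P'-P)\le\frac12(P')^2$. The remaining square is bounded by a multiple of the regularizer $Q$ itself. Thus $Q$ factors out of the whole estimate, and only the sign of one explicit scalar remains to be checked. The truncated exponential series that appears along the way is bounded by Chernoff's standard device [8].

The earlier proof of the discretization theorem appeals to the convergence theorem of Reemtsen [6] and the rate theorem of Still [7]. Section S2 keeps the classical reason for the rate $d^2$, namely that the derivative vanishes at an interior maximum [7], [9]. Because $g$ is a positive definite quadratic form in $\mathbf a$, this gives a relative error bound that is uniform in $\mathbf a$. The convergence claims follow from that bound and strong convexity.

### 3.2 The constant

The shorter argument gives a constant within half a percent of the best possible.

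**Proposition 3.1.** *For every sufficiently large $k$ divisible by $100$, there are an integer $n\ge4.25L$ and a vector $\mathbf a\in Poly(L)$ for which (3) fails for all $C\le4.23$.*

The example, given in Section S3, makes the completed square an equality. It plays no part in the proofs of the two theorems.

## CONCLUSION

For $L=\lfloor0.558\log k\rfloor$, the RWC objective is strictly decreasing beyond $4.25L$, and the proof uses only a completed square, the Cauchy–Schwarz inequality and the exponential series. This gives the localization theorem of [1], with the interval cut off at $n$ when $n<4.25L$. For fixed parameters, the discretization theorem follows from Taylor's formula and strong convexity.

## SUPPLEMENT

### S1 Proof of Theorem 2.1

Fix a positive $\lambda\ge4.25L$ and put $\rho=L/\lambda\le\frac14$. Differentiating (1) gives
$$g'=\frac{e^{-\lambda}}k(Q'-Q)+2e^{-2\lambda}P(P'-P). \tag{4}$$
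Differentiation multiplies the $l$-th term of $P$ or $Q$ by $l/\lambda\le\rho$. Hence $Q'\le\rho Q$ and $|P'|\le\rho\sum_l|a_l|\lambda^l$. Completing the square and applying Cauchy–Schwarz, we obtain
$$2P(P'-P)\le\frac{(P')^2}2\le\frac{\rho^2}2\,Q\sum_{l=0}^L\frac{\lambda^l}{l!}\le\frac{\rho^2}2\,Q\,4^Le^{\lambda/4},$$
where the last step uses $\lambda^l\le4^L(\lambda/4)^l$ for $l\le L$. Therefore
$$g'\le\frac{e^{-\lambda}Q}k\Big(\rho-1+\frac{\rho^2}2\,k\,4^Le^{-3\lambda/4}\Big).$$
Now $\log k<(L+1)/0.558<1.8(L+1)$, $\ \log4<1.3875$, and $3\lambda/4\ge3.1875L$. It follows that $k\,4^Le^{-3\lambda/4}<e^{1.8}<8$, so the bracket is at most $\frac14-1+\frac14<0$. Since $Q\ge a_0^2=1$, we conclude that $g'<0$.

In particular, $g(\mathbf a,\cdot)$ decreases on $[b,\infty)$, where $b=\max\{n/k,4.25L\}$. If $n/k>CL$, then $b=n/k$, which gives the second case of (3). If $n/k\le CL$ and $n\ge4.25L$, then both $n$ and $CL$ are at least $b$, so both sides of (3) equal the supremum over $[n/k,b]$. The version with $\min\{n,CL\}$ is trivial when $n\le CL$ and coincides with (3) otherwise. ∎

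### S2 Proof of Theorem 2.2

Let $F(\mathbf a)$ and $F_d(\mathbf a)$ be the maxima of $g(\mathbf a,\cdot)$ over $I$ and over the grid. The two programs minimize $F$ and $F_d$ over $Poly(L)$.

*Existence and uniqueness.* Let $\mu>0$ be the minimum of $e^{-\lambda}l!\lambda^l/k$ over $\lambda\in I$ and $0\le l\le L$. By (1), $g(\mathbf a,\lambda)-\mu\|\mathbf a\|^2$ is a sum of squares of linear forms in $\mathbf a$, and hence convex. Taking maxima shows that $F$ and $F_d$ are strongly convex. Each therefore has a unique minimizer on the affine set $Poly(L)$, and
$$F(\mathbf a)-t^*\ge\mu\|\mathbf a-\mathbf a^*\|^2\qquad\text{for all }\mathbf a\in Poly(L). \tag{5}$$

*The grid error.* Both $g$ and $g''$ are quadratic forms in $\mathbf a$ with coefficients continuous in $\lambda$, and $g$ is positive definite. By compactness of $\{\|\mathbf a\|=1\}\times I$, there is a constant $K$ such that $|g''|\le8Kg$ for all $\mathbf a$ and all $\lambda\in I$.

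If $g(\mathbf a,\cdot)$ attains its maximum at an endpoint of $I$, then $F_d(\mathbf a)=F(\mathbf a)$. Otherwise $g'$ vanishes at a maximizer, and some grid point lies within $d/2$ of it. By Taylor's formula, the value at that grid point is at least $F(\mathbf a)-\frac12(d/2)^2\cdot8KF(\mathbf a)$. In both cases,
$$(1-Kd^2)F(\mathbf a)\le F_d(\mathbf a)\le F(\mathbf a). \tag{6}$$

*The rates.* Let $Kd^2\le\frac12$. Minimizing (6) over $Poly(L)$ gives $0\le t^*-t_d\le Kt^*d^2$. Evaluating (6) at $\mathbf a_d$ gives
$$0\le F(\mathbf a_d)-t^*\le\frac{t^*}{1-Kd^2}-t^*\le2Kt^*d^2.$$
By (5), $\|\mathbf a_d-\mathbf a^*\|=O(d)$. Thus the feasible point $(F(\mathbf a_d),\mathbf a_d)$ tends to $(t^*,\mathbf a^*)$. If the minimum is strict of order one, then for small $d$ we have $c\|\mathbf a_d-\mathbf a^*\|\le F(\mathbf a_d)-t^*\le2Kt^*d^2$. ∎

### S3 Proof of Proposition 3.1

Take $k$ large enough that $L\ge2$, and put $\lambda_0=4.23L$ and $n=k\lambda_0$. Then $n$ is an integer and $n\ge4.25L$. For every $C\le4.23$, identity (3) asserts that the supremum over $[\lambda_0,n]$ is attained at $\lambda_0$. It therefore suffices to find $\mathbf a\in Poly(L)$ with $g'(\mathbf a,\lambda_0)>0$.

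Let $\mathbf v$ be the coefficient vector of $P(\lambda)=\lambda^{L-1}(\lambda-r)$, where $r$ is defined by
$$\lambda_0-r=\Big(2-\frac{L-1}{\lambda_0}\Big)^{-1}\in\big(\tfrac12,1\big).$$
At $\lambda_0$ we then have $P'=2P$, $\ P\ge\frac12\lambda_0^{L-1}$, $\ Q'\ge0$, and
$$Q=L!\,\lambda_0^L+r^2(L-1)!\,\lambda_0^{L-1}\le6\,L!\,\lambda_0^L.$$
Formula (4) holds for every coefficient vector, so
$$e^{\lambda_0}g'(\mathbf v,\lambda_0)\ge-\frac{6\,L!\,\lambda_0^L}k+\frac12e^{-\lambda_0}\lambda_0^{2L-2}.$$
The right side is positive when $ke^{-\lambda_0}\lambda_0^L/L!>12\lambda_0^2$. We have $\log k\ge1.79L$, $\ \log4.23>1.442$, and $\log L!=L\log L-L+o(L)$. Hence
$$\log\frac{ke^{-\lambda_0}\lambda_0^L}{L!}\ge(1.79-4.23+1.442+1)L-o(L)=0.002L-o(L),$$
and so $g'(\mathbf v,\lambda_0)>0$ for large $k$.

Finally, $v_0=0$, so $\mathbf a=M\mathbf v-(1,0,\dots,0)$ belongs to $Poly(L)$. Since $g'$ is a quadratic form in the coefficients, $g'(\mathbf a,\lambda_0)/M^2\to g'(\mathbf v,\lambda_0)>0$ as $M\to\infty$. Any sufficiently large $M$ gives the required vector. ∎
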